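# Sharp Minimax Bounds for Autoregressive Time Series Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the AR(∞) coefficients of a stationary Gaussian process whose transfer function is analytic, with modulus between $l$ and $L$, in a disc of radius $\rho>1$. Goldenshluger and Zeevi (2001) found the order of the minimax risk for fixed $\rho$. We show that the minimax mean squared error equals
$$\frac{A}{2\ln\rho}\,\frac{\ln n-2\ln\ln n}{n}+O\Big(\frac1n\Big),$$
where $A=A(\rho,l,L)$ is given explicitly by a conformal map. We also prove non-asymptotic upper and lower bounds which determine the order of the risk for every $n$ and every $\rho$. These bounds give the exact leading constant even when $\rho\to1$, as long as $n\ln\rho\to\infty$. Finally, the leading constant is attained by a data-driven estimator which uses none of $\rho$, $l$, $L$.

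## 1 Introduction

A stationary time series is often described through its autoregressive (AR) representation. When this representation has infinite order, estimating it is a nonparametric problem, and it is natural to ask for the best accuracy that $n$ observations allow.

Goldenshluger and Zeevi (2001) posed this question in minimax form, for Gaussian processes whose AR coefficients decay like $\rho^{-j}$. They proved that regularized least squares, with an order depending on $\rho$, attains the optimal rate $\sqrt{\ln n/n}$. Their upper and lower bounds differ by unspecified constants and by the factor $\rho^2/(\rho-1)^2$, and the upper bound requires $\rho-1$ to be of larger order than $n^{-1/11}$. They conjectured that the rate can be attained without knowing $\rho$.

Much of the literature on AR approximation compares a selected order with the best order for a given process. Shibata (1980) and Ing and Wei (2005) proved that AIC is asymptotically efficient for prediction. Jirak and Köstenberger (2024) obtained sharp oracle inequalities, holding with high probability, under general weak dependence. These results use AR fits of order $o(\sqrt n)$ as the benchmark, and do not evaluate the minimax risk over all estimators.

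Sharp minimax results are available for the spectral density; see Golubev (1993) for smooth densities and Efromovich (1998) for analytic ones. Comte (2001) gave non-asymptotic adaptive bounds. A spectral estimate can be converted into AR coefficients by factorization. This method was studied by Bhansali (1974), and its consistency was established in generality by Krampe, Kreiss and Paparoditis (2018). Factorization is nonlinear, so the minimax constants of the two problems need not correspond.

In this paper we evaluate the minimax risk in the problem of Goldenshluger and Zeevi. We close the gap in $\rho$ for all sample sizes, find the exact constant, and attain it adaptively. For fixed $\rho$ we also find the second-order term, which leaves a remainder no larger than the cost of estimating a bounded number of parameters. To our knowledge the uniform order, the constant and the second-order term are all new.

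Section 2 sets up the problem and Section 3 states the results. Examples and remarks follow in Sections 4 and 5. Appendices A, B and C contain the proofs.

## 2 Minimax framework and overview of results

Let $(X_t)_{t\in\mathbf Z}$ be a real stationary Gaussian process with mean zero, variance one and covariances $\gamma_k$, such that
$$X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}=\sum_{j\ge1}\phi_jX_{t-j}+\varepsilon_t,\qquad\psi_0=1 .$$
Here $\varepsilon_t$ are the innovations, with variance $\sigma^2$. Put $\Psi(z)=\sum\psi_jz^j$ and $\Phi(z)=1/\Psi(z)=1-\sum\phi_jz^j$. For $\rho>1$ and $0<l<1<L$, the class $\mathcal H_\rho=\mathcal H_\rho(l,L)$ consists of the processes for which $\Psi$ is analytic in a neighborhood of $\{|z|\le\rho\}$ and
$$l\le|\Psi(z)|\le L,\qquad|z|\le\rho .$$
For an estimator $\hat\phi$ based on $X_1,\dots,X_n$ define
$$\mathcal R[\hat\phi,\mathcal H_\rho]=\sup_{\mathcal H_\rho}\big(E\|\hat\phi-\phi\|^2\big)^{1/2},\qquad\mathcal R_*=\inf_{\hat\phi}\mathcal R[\hat\phi,\mathcal H_\rho],$$
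where $\|\cdot\|$ is the $\ell_2$ norm. Unless stated otherwise, $K,K_0,K_1,\dots$ are positive constants that depend only on $l$ and $L$, and $K$ may change from line to line.

The main result of Goldenshluger and Zeevi (2001) is that, for $n$ large in terms of $\rho,l,L$,
$$K^{-1}\frac{\rho-1}{\rho}\sqrt{\frac{\ln n}{n\ln\rho}}\le\mathcal R_*\le K\frac{\rho}{\rho-1}\sqrt{\frac{\ln n}{n\ln\rho}} .\tag{1}$$

Our bounds are expressed through
$$a=\ln\rho,\qquad r=1+\frac1a,\qquad N=\frac{\ln(1+na)}{2a},\qquad M=(L/l)^2,$$
and a constant $A$ defined as follows. Let $\kappa=\pi^{-1}\ln(L/l)$ and $\tau=\kappa^{-1}\ln(1/l)\in(0,\pi)$, and set
$$G(w)=i\kappa\ln\frac{1-we^{i\tau}}{1-we^{-i\tau}}=\sum_{k\ge1}g_kw^k,\qquad g_k=\frac{2\kappa\sin k\tau}{k}.$$
The fraction under the logarithm maps the unit disc onto the half-plane $\tau-\pi<\arg<\tau$. Hence $G$ maps the disc conformally onto the strip $\ln l<\mathrm{Re}<\ln L$. Define
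$$A=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-2\,\mathrm{Re}\,G(e^{i\lambda}/\rho)\}\,d\lambda\ \in[1,l^{-2}].\tag{2}$$

We show that $\mathcal R_*^2$ behaves like $AN/n$. Here $N$ is the effective number of parameters, and $A/n$ is the worst-case cost of each. The worst case lies on the boundary of the class, where the constraint on $|\Psi|$ makes the higher coefficients partly predictable from the lower ones. This accounts for the negative $\ln\ln n$ term.

## 3 Main results

We regard functions of $z=e^{i\lambda}$ as functions on the unit circle. The symbol $\int$ denotes integration against $d\lambda/2\pi$. The corresponding norms and inner product are $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$, with $\|\cdot\|=\|\cdot\|_2$. The projections $\Pi_d$ and $\Pi_+$ retain the Fourier coefficients with $|k|\le d$ and with $k\ge1$, respectively. The spectral density is normalized as $f=\sum\gamma_kz^k=\sigma^2|\Psi|^2$.

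Let $I=n^{-1}|\sum_{t=1}^nX_tz^t|^2$ be the periodogram. Its Fourier coefficients are the sample covariances $\hat\gamma_k=n^{-1}\sum_{t\le n-|k|}X_tX_{t+|k|}$. Fix a clipping level $b>1$. For a real even function $g$ put
$$[g]=\min\{b,\max(b^{-1},g)\},\qquad\mathcal W(g)=\exp\{-\Pi_+\ln[g]\}.$$
Our basic estimator $\hat\phi^d$ is a clipped version of the factorization estimator of Bhansali (1974):
$$\hat f_d=\Pi_dI,\qquad1-\sum_{j\ge1}\hat\phi^d_jz^j=\mathcal W(\hat f_d).\tag{3}$$

### 3.1 Accuracy of AR approximation

**Theorem 1** *Let $b\ge2M$. For all $\rho>1$ and $1\le d\le n$,*
$$\mathcal R^2[\hat\phi^d,\mathcal H_\rho]\le A\frac dn+Kb^4\Big\{\frac rn+\rho^{-2d}+\Big(\frac dn\Big)^{3/2}\Big\}.\tag{4}$$
*In particular, for $d_*=\lceil N\rceil$ and $b=2M$,*
$$n\mathcal R^2[\hat\phi^{d_*},\mathcal H_\rho]\le AN+Kr.\tag{5}$$

**Remark 1** Theorem 1 of Goldenshluger and Zeevi (2001) requires, among other conditions, $d^4\le Kn/\ln n$. Its squared approximation term is $d\rho^{-2d}(\rho-1)^{-2}$, and the coefficient of $d/n$ is unspecified. If a finite order model is wanted, the coefficients of $\hat\phi^d$ beyond lag $d$ may be set to zero. By Lemma 1 below this adds at most $l^{-2}\rho^{-2d}$ to the squared loss, so (4) and (5) remain valid.

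**Theorem 2** *For all $n\ge1$ and $\rho>1$,*
$$n\mathcal R_*^2\ge A\Big\{N-\frac{\ln\ln(e+na)}{a}\Big\}-Kr.\tag{6}$$

**Corollary 1** *(i) For all $n\ge1$ and $\rho>1$,*
$$K^{-1}\min\Big\{\frac{\ln(1+n\ln\rho)}{n\ln\rho},\frac1{\rho^2}\Big\}\le\mathcal R_*^2\le K\min\Big\{\frac{\ln(1+n\ln\rho)}{n\ln\rho},\frac1{\rho^2}\Big\}.$$
*(ii) Let $l,L$ be fixed, and let $\rho=\rho_n$ satisfy $n\ln\rho\to\infty$ and $\ln\rho=o(\ln n)$. Then*
$$\mathcal R_*^2=(1+o(1))\,A\,\frac{\ln(n\ln\rho)}{2n\ln\rho}.$$

### 3.2 The second-order term

The bounds (5) and (6) differ by an iterated logarithm. For fixed $\rho$ it is the lower bound that is exact. To attain it, we estimate fewer coefficients when the process is nearly least favorable, and extrapolate the rest.

Write $\ln\Psi(z)=\sum_{k\ge1}c_kz^k$, so that $c_k$ is the $k$th Fourier coefficient of $\ln f$. Take $b=2M$ and $D=\lceil a^{-1}\ln n\rceil$, and let $\hat c_k$ be the Fourier coefficients of $\ln[\hat f_D]$. Let $\hat s\in\{-1,1\}$ be the sign of $\hat c_1$, and put
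$$\hat\eta=(g_1-\rho|\hat c_1|)_+,\qquad x(\eta)=\frac1a\ln\Big\{\sqrt n\Big(\eta+\frac1{\ln n}\Big)\Big\},\qquad\tilde d=\lceil x(\hat\eta)\rceil .$$
For large $n$ we have $\tilde d\ge2$. Define
$$\tilde c_k=\hat c_k\quad(k\le\tilde d),\qquad\tilde c_{k+1}=\frac{2\hat s\cos\tau}{\rho}\,\tilde c_k-\frac1{\rho^2}\,\tilde c_{k-1}\quad(k\ge\tilde d).\tag{7}$$
Let $\tilde\phi$ be the AR coefficient sequence of $\tilde\Phi=\exp\{-\sum_{k\ge1}\tilde c_kz^k\}$, projected onto the $\ell_2$ ball of radius $1/l$.

**Theorem 3** *Fix $\rho,l,L$. As $n\to\infty$, both $\mathcal R_*^2$ and $\mathcal R^2[\tilde\phi,\mathcal H_\rho]$ equal*
$$\frac{A}{2\ln\rho}\,\frac{\ln n-2\ln\ln n}{n}+O\Big(\frac1n\Big).$$

### 3.3 Adaptive choice of the order

We now choose $d$ in (3) by comparisons in the manner of Lepski (1990). Let $n'=\lfloor n/2\rfloor$. Let $\hat\gamma_k'$ and $\hat\gamma_k''$ be the sample covariances of $X_1,\dots,X_{n'}$ and of $X_{n'+1},\dots,X_{2n'}$. Put
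$$Q_{d,j}=\sum_{d<k\le j}\hat\gamma_k'\hat\gamma_k'',\qquad t_j=\frac jn\big(\min\{j,\ln(en/j)\}\big)^{-1/4}.$$
Let $\hat d$ be the smallest $d\in\{1,\dots,n'\}$ such that $Q_{d,j}\le t_j$ for all $d<j\le n'$. Multiplying estimates from the two halves avoids the need to estimate their variances.

**Theorem 4** *Let $b\ge2M$. For all $n\ge2$ and $1<\rho\le\sqrt n$,*
$$\mathcal R[\hat\phi^{\hat d},\mathcal H_\rho]\le\sqrt{\frac Nn}\Big\{\sqrt A+Kb^2\min(1,r/N)^{1/8}\Big\}.\tag{8}$$

Combining this with Corollary 1 gives the following statement.

**Corollary 2** *With $b=2M$, the estimator $\hat\phi^{\hat d}$ is optimal in order simultaneously for all $1<\rho\le\sqrt n$, and it attains the constant in Corollary 1(ii). With $b=\ln\ln n$ it depends on none of $\rho,l,L$, and $\mathcal R[\hat\phi^{\hat d},\mathcal H_\rho]/\mathcal R_*\to1$ for every fixed $(\rho,l,L)$.*

Thus the adaptation conjecture of Goldenshluger and Zeevi holds with no loss even in the leading constant.

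## 4 Examples

Suppose first that $l=1/L$. Then $\tau=\pi/2$, $G(w)=2\kappa\arctan w$, and
$$A=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big\{-\frac{4\ln L}{\pi}\arctan\frac{2\rho\cos\lambda}{\rho^2-1}\Big\}d\lambda .$$
This tends to $(L^2+L^{-2})/2$ as $\rho\to1$, and to $1$ as $\rho\to\infty$.

Next let $l,L$ be arbitrary and $\ln\rho=n^{-\alpha}$ with $0<\alpha<1$. Corollary 1(ii) and bounded convergence in (2) give
$$\mathcal R_*^2\sim\Big\{\frac{\tau}{\pi L^2}+\frac{\pi-\tau}{\pi l^2}\Big\}\frac{1-\alpha}{2}\,n^{\alpha-1}\ln n .$$
The upper bound in (1) is available only for $\alpha<1/11$. In that range (1) places $\mathcal R_*^2$ between the orders $n^{-\alpha-1}\ln n$ and $n^{3\alpha-1}\ln n$.

## 5 Discussion

1. By Corollary 1(i), uniformly consistent estimation over $\mathcal H_{\rho_n}$ is possible if and only if $n\ln\rho_n\to\infty$.

2. The estimator in Theorem 3 uses $\rho,l,L$, and the remainder depends on these parameters. We do not know whether the second-order term can be attained adaptively, or whether (6) is exact up to $Kr$ uniformly in $\rho$.

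3. Our upper bounds concern factorization estimators. We make no claim about the exact risk of least squares, or about prediction of $X_{n+1}$ from the same realization.

## A Preliminary results

We use the following classical facts.

* *M. Riesz's theorem.* The projection onto any interval of Fourier frequencies has norm on $L^4$ bounded by an absolute constant [Duren (1970, Ch. 4)].
* *Littlewood's subordination theorem.* If $h$ is in the Hardy space $H^2$ and $\omega$ is an analytic self-map of the unit disc with $\omega(0)=0$, then $\|h\circ\omega\|\le\|h\|$ [Duren (1970, Ch. 1)].
* *Gaussian inequalities.* Let $Y$ be a polynomial of degree $k$ in a Gaussian vector whose covariance matrix has norm at most $M$, and write $|Y|_p=(E|Y|^p)^{1/p}$. The Poincaré inequality states that $\mathrm{Var}\,Y\le ME|\nabla Y|^2$ [Boucheron, Lugosi and Massart (2013, Ch. 3)]. Hypercontractivity gives $|Y|_p\le(p-1)^{k/2}|Y|_2$ for $p\ge2$ [Janson (1997, Ch. 5)].

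Let $\mathcal E$ be the real Hilbert space of real even functions in $L^2$. For $u=\sum u_kz^k$ let $F_nu=\sum(1-|k|/n)_+u_kz^k$ be the Fejér mean, so that $EI=F_nf$. Put $\epsilon=\min\{1,(na)^{-1/2}\}$. Throughout, the process belongs to $\mathcal H_\rho$.

**Lemma 1** *(i) We have $M^{-1}\le f\le M$, $\sum_{k\ge1}\phi_k^2\rho^{2k}\le l^{-2}$ and $\sum_{k\ge0}\gamma_k^2\rho^{2k}\le M^2$. The last bound also holds for the Fourier coefficients of $1/f$. In particular, $\sum_{k\ge1}k^j\gamma_k^2\le Ka^{-j}$ for $j=1,2$.*

*(ii) $F_nu\le(1+K\epsilon)u$ for $u=f^2$ and $u=1/f$.*

*(iii) For $1\le d\le n$, $\|\Pi_dF_nf-f\|_4\le K\{\rho^{-d}+(na)^{-1}\}$.*

**Proof** Since $\int f=1$, we have $L^{-2}\le\sigma^2\le l^{-2}$. Thus $f(z)=\sigma^2\Psi(z)\Psi(1/z)$ is analytic on $\rho^{-1}\le|z|\le\rho$, and $M^{-1}\le|f|\le M$ there. Parseval's identity on $|z|=\rho$ gives (i).

By Cauchy's estimate in the strip $|\mathrm{Im}\,\lambda|\le a$, the $\lambda$-derivatives of $f$, $f^2$ and $1/f$ are bounded by $K/a$ for real $\lambda$. Their increments over a distance $t$ are therefore at most $K\min(1,t/a)\le K\sqrt{t/a}$. The Fejér kernel is at most $\min\{n,\pi^2/(nt^2)\}$, so its integral against $|t|^{1/2}$ is $O(n^{-1/2})$. This gives $\|F_nu-u\|_\infty\le K\epsilon$, and (ii) follows.

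For (iii), note that $\Pi_df-\Pi_dF_nf=2n^{-1}\mathrm{Re}\sum_{k=1}^dk\gamma_kz^k$. By Riesz's theorem and the derivative bound, its $L^4$ norm is at most $K/(na)$. Integral means of an analytic function increase with the radius, so Riesz's theorem also gives
$$\Big\|\sum_{k>d}\gamma_kz^{k-d}\Big\|_4\le\rho^{-d}\Big\|\sum_{k>d}\gamma_k\rho^kz^k\Big\|_4\le K\rho^{-d}\|f(\rho\,\cdot)\|_4\le K\rho^{-d}.\qquad\blacksquare$$

The next lemma identifies $A$ and describes the nearly extremal processes.

**Lemma 2** *Let $y_k=\rho^kc_k$ and $\eta=g_1-|y_1|$. Then $\eta\ge0$ and*
$$\|\Phi\|^2\le A-\frac{g_1(\rho-1)}{2\rho^3}\,\eta.\tag{9}$$
*Moreover, for $s=\pm1$ and $k\ge2$,*
$$|y_{k+1}-2s\cos\tau\,y_k+y_{k-1}|\le2(g_1-sy_1)+\frac{8\kappa}{k-1}.\tag{10}$$

**Proof** By the maximum principle, $\ln\Psi(\rho w)$ maps the open unit disc into the open strip $\ln l<\mathrm{Re}<\ln L$. Hence it equals $G(\omega(w))$ for a self-map $\omega$ of the disc with $\omega(0)=0$. Schwarz's lemma gives $p:=|\omega'(0)|=|y_1|/g_1\le1$.

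Put $q=1/\rho$. The Schwarz–Pick inequality applied to $\omega(w)/w$ shows that, for $|w|\le q$,
$$|\omega(w)|\le q_1:=q\,\frac{q+p}{1+pq},\qquad\text{where}\quad q-q_1\ge\tfrac12q(1-q)(1-p).$$
Write $e^{-G(w)}=\sum h_kw^k$, so that $h_1=-g_1$ and $A=\sum h_k^2q^{2k}$. Since $\Phi(z)=e^{-G(\omega(qz))}$, Littlewood's theorem with the self-map $\omega(qz)/q_1$ gives
$$\|\Phi\|^2\le\sum h_k^2q_1^{2k}\le A-g_1^2(q^2-q_1^2)\le A-g_1^2q(q-q_1).$$
This implies (9).

For (10), let $u(\lambda)=\ln|\Psi(\rho e^{i\lambda})|$. Let $u^*$ equal $\ln L$ for $|\lambda|<\tau$ and $\ln l$ elsewhere on $[-\pi,\pi]$. Both functions have mean zero, and
$$2\int u\cos k\lambda=y_k,\qquad2\int u^*\cos k\lambda=g_k .$$
The function $v=(u^*-u)(\cos\lambda-\cos\tau)$ is nonnegative, with $\int v=(g_1-y_1)/2$. Therefore
$$|(g-y)_{k+1}-2\cos\tau\,(g-y)_k+(g-y)_{k-1}|=4\Big|\int v\cos k\lambda\Big|\le2(g_1-y_1).$$
Since $|g_k|\le2\kappa/k$, this proves (10) for $s=1$. For $s=-1$ apply the same argument to $\Psi(-z)$. ■

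Define the linear operator $\Lambda h=\Phi\,\Pi_+(h/f)$ on $\mathcal E$. Its norm is at most $K$.

**Lemma 3** *Let $b\ge2M$, and let $g,\bar g\in\mathcal E$ be bounded. Put $\Delta=g-f$ and $h=\ln[g]-\ln f$. Then:*

*(i) $|\mathcal W(g)|\le b$, $\mathcal W(f)=\Phi$, and $\|\mathcal W(g)-\mathcal W(\bar g)\|\le b^2\|g-\bar g\|$;*

*(ii) $|h|\le K|\Delta|\ln b$ and $|h-\Delta/f|\le K\Delta^2\ln b$ pointwise;*

*(iii) $\|\mathcal W(g)-\Phi+\Lambda\Delta\|\le Kb^2\|\Delta\|_4^2$.*

**Proof** For real $u$ we have $2\,\mathrm{Re}\,\Pi_+u=u-\int u$. Hence $|\mathrm{Re}\,\Pi_+\ln[g]|\le\ln b$ on the circle, and in the disc by the Poisson formula. Also $[f]=f$ and $\Pi_+\ln f=\ln\Psi$. The Lipschitz bound follows from $|e^u-e^v|\le\max(|e^u|,|e^v|)|u-v|$ and $|\ln[g]-\ln[\bar g]|\le b|g-\bar g|$. This proves (i).

Where $|\Delta|\le1/(2M)$ there is no clipping, and (ii) is Taylor's formula. Elsewhere (ii) follows from $|h|\le2\ln b$.

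Finally let $H=\Pi_+h$, so that $\mathcal W(g)=\Phi e^{-H}$. Taylor's formula gives
$$|\Phi(e^{-H}-1+H)|\le\tfrac12|H|^2\max(|\Phi|,|\Phi e^{-H}|)\le\tfrac12b|H|^2.$$
The norm in (iii) is thus at most $b\|H\|_4^2+K\|h-\Delta/f\|$. Now apply Riesz's theorem and (ii). ■

### A.1 Moment inequalities for the periodogram

For bounded $u\in\mathcal E$, let $T(u)=(u_{j-k})_{j,k\le n}$ be its Toeplitz matrix. If $\inf u>0$ and $v\in\mathcal E$ is bounded, then
$$T(uv)T(u)^{-1}T(uv)\le T(uv^2).\tag{11}$$
This is the Schur complement inequality for the nonnegative quadratic form $\int u|p+vq|^2$, where $p$ and $q$ range over polynomials of degree less than $n$. Two special cases of (11), and a direct computation, give
$$T(v)^2\le T(v^2),\qquad T(u)^{-1}\le T(1/u),\qquad\mathrm{tr}\,T(u)T(v)=n\int vF_nu.\tag{12}$$

**Lemma 4** *Let $\xi=I-EI$ and $d\ge1$.*

*(i) For bounded $h\in\mathcal E$, $E\langle h,\xi\rangle^2\le2n^{-1}(1+K\epsilon)\|fh\|^2$.*

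*(ii) $E\|\Pi_d\xi\|_4^4\le K(d/n)^2$.*

*(iii) Let $\xi'$ and $\xi''$ be the centered periodograms of two stretches of length $n$, possibly the same. Let $B$ be a symmetric operator on $\mathcal E$ with $\|Bh\|_4\le K\|\Pi_dh\|_4$ for all $h$. Then $Y=\langle B\xi',\xi''\rangle$ satisfies $|Y-EY|_{20}\le K\sqrt d/n$.*

**Proof** See Appendix C.1.

## B Proofs of main results

### B.1 Proof of Theorem 1

The estimator is linearized by Lemma 3. The variance of the linear term is given by the next lemma.

**Lemma 5** *For $1\le d\le n$, $\;nE\|\Lambda\Pi_d\xi\|^2\le\|\Phi\|^2d+K(r+d^2/n)$.*

**Proof** See Appendix C.2.

$1^0$. Put $v=d/n+r/n+\rho^{-2d}$. If $v>1$, the expression in braces in (4) is at least $3^{-3/2}$. Then (4) holds because the squared loss never exceeds $4b^2$. So assume $v\le1$.

Write $\Delta=\hat f_d-f=\Pi_d\xi+\beta$, where $\beta=\Pi_dF_nf-f$ is nonrandom. Lemmas 1(iii) and 4(ii) give
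$$\|\beta\|_4^2\le K(\rho^{-2d}+r/n),\qquad E\|\Delta\|_4^4\le Kv^2 .$$
Since $E\xi=0$, Lemma 5 and (9) yield
$$E\|\Lambda\Delta\|^2=E\|\Lambda\Pi_d\xi\|^2+\|\Lambda\beta\|^2\le Ad/n+K\{r/n+\rho^{-2d}+(d/n)^2\}\le Kv.$$
By Lemma 3(iii) and the Cauchy–Schwarz inequality,
$$E\|\mathcal W(\hat f_d)-\Phi\|^2\le E\|\Lambda\Delta\|^2+Kb^2v^{3/2}+Kb^4v^2 .$$
As $v^2\le v^{3/2}\le K\{(d/n)^{3/2}+r/n+\rho^{-2d}\}$, we obtain (4).

$2^0$. We have $N\le n/2$, so $d_*\le n$. Moreover $\rho^{-2d_*}\le(1+na)^{-1}\le r/n$. Finally, $\{x^{-1}\ln(1+x)\}^{3/2}\le K/x$ for all $x>0$, which gives $(d_*/n)^{3/2}\le Kr/n$. Thus (5) follows from (4). ■

### B.2 Proof of Theorem 2

We use the van Trees argument in its multivariate form [Gill and Levit (1995)], with a prior centered near the extremal function $e^{-G(z/\rho)}$. For a bound that is uniform in $\rho$, we need a prior with small Fisher information on polynomials that are bounded in the supremum norm.

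**Lemma 6** *For each $m\ge1$ there is a $C^2$ probability density $\nu$ on $\mathbf R^m$, supported in $\{x:\|\sum_{i=1}^mx_iz^i\|_\infty\le1\}$, such that $\int_{\mathbf R^m}|\nabla\nu|^2/\nu\le96\pi^2m^2$.*

**Proof** See Appendix C.3.

$1^0$. *Reduction.* If $na\le K_0$, then $N\le Kr$ and (6) is trivial. So let $na>K_0\ge1$, with $K_0$ large. Put
$$\delta=\frac1{\ln(e+na)},\qquad m=\lceil1/a\rceil,\qquad d_0=\frac1{2a}\ln\frac{\delta^2n}{m}.$$
Since $1/a\le m\le r$, we have $\ln(1+na)-\ln2-a\le\ln(n/m)\le\ln(na)$. Therefore
$$N-a^{-1}\ln\ln(e+na)-r\le d_0\le N .$$
It suffices to prove $n\mathcal R_*^2\ge Ad_0-Kr$, and this is trivial if $d_0<m$. Otherwise let $J=\lfloor d_0/m\rfloor$ and $d=Jm$, so that $d_0-r\le d\le d_0$.

$2^0$. *The prior.* For $\rho_1>\rho$ and $\theta\in\mathbf R^d$ put
$$\Phi_0(z)=\exp\{-(1-\delta)G(z/\rho_1)\},\qquad\Phi_\theta=\Phi_0\exp\Big\{-\sum_{k=1}^d\theta_kz^k\Big\}.$$
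Because $\mathrm{Re}\,G$ is bounded, we can choose $\rho_1$ so close to $\rho$ that $\|\Phi_0\|^2\ge A-K\delta$. Also $\|\Phi_0\|\ge\Phi_0(0)=1$.

Let $\mu=\min\{\ln L,\ln(1/l)\}$, and let $V^{(1)},\dots,V^{(J)}$ be independent with density $\nu$. Set
$$\theta_k=\delta\mu\,2^{j-J-1}\rho^{-k}V_i^{(j)},\qquad k=(j-1)m+i,\quad1\le i\le m,\quad 1\le j\le J .$$
Then $|\sum\theta_kz^k|\le\delta\mu$ for $|z|\le\rho$. Hence the unit variance process with AR function $\Phi_\theta$ belongs to $\mathcal H_\rho$. Since $\rho^{2m}\ge e^2>4$, the Fisher information matrix $\mathcal J$ of the prior satisfies
$$\mathrm{tr}\,\mathcal J\le\frac{Km^2\rho^{2d}}{\delta^2}\sum_{j=1}^J(4\rho^{-2m})^{J-j}\le Kmn.\tag{13}$$

$3^0$. *Information in the sample.* Fix $\theta$, with spectral density $f$ and covariances $\gamma_k$. Differentiate $f$ in a direction $t\in\mathbf R^d$, keeping $\int f=1$. The derivative is $fh$, where $h=\sum t_k(z^k+z^{-k}-2\gamma_k)$. By (11), (12) and Lemma 1(ii), the Fisher information matrix $\mathcal I_\theta$ of the sample satisfies
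$$\begin{aligned}t^\top\mathcal I_\theta t&=\tfrac12\mathrm{tr}\{T(f)^{-1}T(fh)\}^2\le\tfrac12\mathrm{tr}\,T(1/f)T(fh^2)=\frac n2\int fh^2F_n(1/f)\\&\le n(1+K\epsilon)\Big\{|t|^2+2\Big(\sum t_k\gamma_k\Big)^2\Big\}.\end{aligned}\tag{14}$$

$4^0$. *The Bayes risk.* Let $U_k$ be the derivative with respect to $\theta_k$ of the logarithm of the joint density of $\theta$ and the sample. Put $Z=\Phi_0\sum_{k=1}^dU_kz^k$. In this step, expectations are taken under the joint law.

The score of the sample has conditional mean zero given $\theta$, so $EUU^\top=E\mathcal I_\theta+\mathcal J$. Apply (14) to the real and imaginary parts of $(z,\dots,z^d)$, and integrate against $|\Phi_0|^2\le l^{-2}$. Together with (13) and $\sum\gamma_k^2\le M^2$, this gives
$$E\|Z\|^2\le n(1+K\epsilon)(\|\Phi_0\|^2d+K)+Kmn\le n\|\Phi_0\|^2(d+Kr).$$
The last step uses $\epsilon d\le\epsilon N\le K/a$.

Let $\hat\Phi=1-\sum\hat\phi_jz^j$ be any estimator. We may assume $\|\hat\phi\|\le1/l$, since projection onto this ball does not increase the loss. Integrating by parts in each $\theta_k$ and using $\partial_k\Phi_\theta=-z^k\Phi_\theta$, we get
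$$E\langle\Phi_\theta-\hat\Phi,Z\rangle=d\,E\langle\Phi_\theta,\Phi_0\rangle\ge d\|\Phi_0\|^2(1-K\delta).$$
The right side is positive if $K_0$ is large. By the Cauchy–Schwarz inequality,
$$nE\|\hat\Phi-\Phi_\theta\|^2\ge\|\Phi_0\|^2(1-K\delta)^2\frac{d^2}{d+Kr}\ge Ad-Kr-K\delta d .$$
Since $\delta d\le\delta N\le r$, the theorem follows. ■

### B.3 Proof of Corollary 1

Under the conditions of (ii), both $r$ and $a^{-1}\ln\ln(e+na)$ are $o(N)$. So (ii) follows from (5) and (6).

For (i), note that $N/n\le1/2$ and that $N/n$ decreases in $n$. Also $N\ge1/2$ when $\rho\le\sqrt n$, because then $e^a-1\le ae^a\le na$.

$1^0$. *Upper bound.* The zero estimator gives $\mathcal R_*^2\le l^{-2}\rho^{-2}$. If $na\le1$ or $\rho>\sqrt n$, then $N/n\ge\rho^{-2}/3$, so this bound suffices. Otherwise $r\le5N$, and (5) gives $\mathcal R_*^2\le KN/n$ as well.

$2^0$. *Lower bound.* Compare white noise with the unit variance AR(1) process with coefficient $t=c\min(n^{-1/2},\rho^{-1})$, where $c=\min\{1/2,1-1/L,1/l-1\}$. Both belong to $\mathcal H_\rho$. Their Kullback–Leibler divergence is $-\frac{n-1}2\ln(1-t^2)\le1/4$. The two-point bound [Tsybakov (2009, Theorem 2.2)] gives
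$$\mathcal R_*^2\ge K^{-1}\min(n^{-1},\rho^{-2}).\tag{15}$$

By (6), there is $K_1$ such that $N\ge K_1r$ implies $\mathcal R_*^2\ge N/(2n)$. Suppose now that $N<K_1r$, and put $K_2=e^{4K_1}$. If $a\ge1$ or $n\le K_2$, then $N\le K$ and (15) suffices.

In the remaining case $r\le2/a$, so $a<a':=K_2/n<1$. The class with parameter $e^{a'}$ is contained in $\mathcal H_\rho$, and it satisfies the condition $N\ge K_1r$. Hence $\mathcal R_*^2\ge\ln(1+K_2)/(4K_2)$, which suffices because $N/n\le1/2$. ■

### B.4 Proof of Theorem 3

The lower bound is contained in (6), so we bound the risk of $\tilde\phi$. In this proof $K$ may also depend on $\rho$, and $n$ is large in terms of $\rho,l,L$. All bounds are uniform over $\mathcal H_\rho$.

$1^0$. *The preliminary estimates.* Write $\Delta=\hat f_D-f=\Pi_D\xi+\beta$. By Lemmas 1(iii) and 4(ii),
$$\|\beta\|_4\le K/n,\qquad E\|\Delta\|_4^4\le K(\ln n/n)^2 .$$
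Hence the event $\Omega=\{\|\Delta\|\le n^{-1/8}\}$ has $P(\Omega^c)\le K/n$. Since $\|\tilde\phi-\phi\|\le2/l$, the event $\Omega^c$ contributes at most $K/n$ to the squared risk.

The errors $\zeta_k=\hat c_k-c_k$ are Fourier coefficients of $h=\ln[\hat f_D]-\ln f$. By Lemma 3(ii), $\|\zeta\|\le Kn^{-1/8}$ on $\Omega$.

Let $t$ be a real unit vector indexed by $1\le k\le3D/4$. Put $p=\sum t_k\cos k\lambda$, so that $\|p\|^2=1/2$. Then
$$\sum t_k\zeta_k=\langle\Pi_D(p/f),\xi\rangle+\langle p/f,\beta\rangle+\langle p,h-\Delta/f\rangle .$$
By Lemma 3(ii), the last two terms have root mean square at most $K\ln n/n$. Lemma 1(i), applied to $1/f$, gives
$$\|\Pi_D(p/f)-p/f\|\le K\sum|t_k|\rho^{k-D}\le Kn^{-1/4}.$$
Lemma 4(i) now yields
$$E\Big|\sum_{k\le3D/4}t_k\zeta_k\Big|^2\le\frac{1+Kn^{-1/4}}n\sum|t_k|^2.\tag{16}$$
As the $\zeta_k$ are real, (16) also holds for complex $t$.

$2^0$. *The extrapolated coefficients.* Let $\eta$ be as in Lemma 2, and put $d=\lceil x(\eta)\rceil-1$. This number is nonrandom, and
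$$\frac{\ln n}{4a}\le d\le\frac{3D}4-2,\qquad\rho^{-d}\Big(\eta+\frac1{\ln n}\Big)\le\frac\rho{\sqrt n}.\tag{17}$$
On $\Omega$ we have $|\hat\eta-\eta|\le Kn^{-1/8}$. Hence $|x(\hat\eta)-x(\eta)|\le1$, and $d\le\tilde d\le d+2$. Also on $\Omega$,
$$g_1-\hat sy_1\le\eta+2\rho|\zeta_1|\le\eta+1/\ln n .$$

Put $w_k=\rho^k(\tilde c_k-c_k)$. By (7) and (10), on $\Omega$,
$$|w_{k+1}-2\hat s\cos\tau\,w_k+w_{k-1}|\le K(\eta+1/\ln n),\qquad k\ge\tilde d .$$
The characteristic roots $\hat se^{\pm i\tau}$ of this recursion are distinct and have modulus one. Therefore
$$|w_{\tilde d+j}|\le K\{|w_{\tilde d-1}|+|w_{\tilde d}|+j(\eta+1/\ln n)\},\qquad j\ge1 .$$
Multiply by $\rho^{-\tilde d-j}$, sum over $j$, and use (17). On $\Omega$ this gives
$$\sum_{k>d}|\tilde c_k-c_k|\le Y:=K\Big(n^{-1/2}+\sum_{k=d-1}^{d+2}|\zeta_k|\Big),$$
and $EY^2\le K/n$ by (16).

$3^0$. *The risk at a given process.* Put $H_1=\sum_{k=1}^d\zeta_kz^k$, $H_2=\sum_{k>d}(\tilde c_k-c_k)z^k$ and $H=H_1+H_2$. Then $\tilde\Phi=\Phi e^{-H}$. Applying (16) with $t_k=z^k$ for $k\le d$, and integrating against $|\Phi|^2$, gives
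$$nE\|\Phi H_1\|^2\le\|\Phi\|^2d+K .$$
The function $\Phi H_2$ contains only frequencies above $d$. So on $\Omega$, by Lemma 1(i),
$$|\langle\Phi H_1,\Phi H_2\rangle|\le\|\Phi H_1-\Pi_d(\Phi H_1)\|\,\|\Phi H_2\|\le KY\sum_{k=1}^d\rho^{k-d}|\zeta_k| .$$
By (16), the right side has expectation at most $K/n$. Since also $\|\Phi H_2\|^2\le KY^2$ on $\Omega$, we get
$$nE\|\Phi H\|^2\mathbf 1_\Omega\le\|\Phi\|^2d+K .$$
On $\Omega$ we have $\|H\|_\infty\le\sqrt d\,\|\zeta\|+Y\le Kn^{-1/8}\sqrt{\ln n}$. Using $|\tilde\Phi-\Phi|\le|\Phi H|e^{|H|}$ and $d\le x(\eta)\le K\ln n$, we conclude that
$$nE\|\tilde\phi-\phi\|^2\le\|\Phi\|^2x(\eta)+K .$$

$4^0$. *The worst case.* We have $x(\eta)=x(0)+a^{-1}\ln(1+\eta\ln n)$ and $x(0)\ge\ln n/(4a)$. By (9), there is $c=c(\rho,l,L)>0$ such that
$$\|\Phi\|^2x(\eta)\le Ax(0)-c\,\eta\ln n+\frac Aa\ln(1+\eta\ln n)\le Ax(0)+K .$$
Since $x(0)=(\ln n-2\ln\ln n)/(2a)$, the proof is complete. ■

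### B.5 Proof of Theorem 4

If $na\le K_0$, then $N/n$ and $r/N$ are bounded below, and (8) follows from $\|\hat\phi^{\hat d}-\phi\|\le2b$. So assume $na>K_0$, with $K_0$ large. Then $N\le n/4$, and in this proof we put $D=\lceil N\rceil\le n'$.

The thresholds satisfy
$$t_j\ge j^{3/4}/n,\qquad t_j\ge(j/n)\{\ln(en/j)\}^{-1/4}\ge(j/n)^2 .$$
The function $(j/n)\{\ln(en/j)\}^{-1/4}$ increases in $j$. Its value at $j=N$, multiplied by $na$, depends only on $na$ and tends to infinity with it. Thus, for any prescribed $K_1\ge1$, a large enough $K_0$ ensures
$$t_j\ge K_1/(na),\qquad j\ge D.\tag{18}$$
In particular $r/n\le2t_D$.

$1^0$. *The test statistics.* Let $\bar\gamma_k=(1-k/n')\gamma_k$, $\xi_k'=\hat\gamma_k'-\bar\gamma_k$ and $\xi_k''=\hat\gamma_k''-\bar\gamma_k$. With sums over $d<k\le j$, write $Q_{d,j}=S_{d,j}+Y_1+Y_2$, where
$$S_{d,j}=\sum\bar\gamma_k^2,\qquad Y_1=\sum\bar\gamma_k(\xi_k'+\xi_k''),\qquad Y_2=\sum\xi_k'\xi_k''.$$
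Lemma 4(i) and hypercontractivity give $|Y_1^2|_{20}\le KS_{d,j}/n$. Lemma 4(iii) with $B=(\Pi_j-\Pi_d)/2$ gives $|Y_2-EY_2|_{20}\le K\sqrt j/n$.

To bound $EY_2$, let $C$ be the cross-covariance matrix of the two halves. Let $T_k$ be the $n'\times n'$ Toeplitz matrix of $\cos k\lambda$, which has norm at most one. By Lemma 1(i),
$$|E\xi_k'\xi_k''|=\frac{2|\mathrm{tr}(T_kCT_kC^\top)|}{n'^2}\le\frac{2\,\mathrm{tr}(CC^\top)}{n'^2}\le\frac2{n'^2}\sum_{i\ge1}i\gamma_i^2\le\frac K{an^2}.$$
Hence $|EY_2|\le K/(na)$. Put $V_{d,j}=Y_1^2/(2S_{d,j})+|Y_2-EY_2|$, with $0/0=0$. Since $|Y_1|\le S_{d,j}/2+Y_1^2/(2S_{d,j})$, we obtain
$$|Q_{d,j}-S_{d,j}|\le\tfrac12S_{d,j}+\frac K{na}+V_{d,j},\qquad|V_{d,j}|_{20}\le\frac{K\sqrt j}n.\tag{19}$$

$2^0$. *Large selected orders.* For $d\ge D$ we have $S_{d,j}\le M^2\rho^{-2D}\le M^2/(na)$. By (18) and (19), the inequality $Q_{d,j}>t_j$ then forces $V_{d,j}>t_j/2$. Markov's inequality gives
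$$P(\hat d>d)\le K\sum_{j>d}j^{-5}\le Kd^{-4},\qquad d\ge D .$$
Let $\bar d=\min(\hat d,D)$. We have $|E\hat\gamma_k|\le|\gamma_k|$, and $|\hat\gamma_k-E\hat\gamma_k|_4^2\le K/n$ by Lemma 4(i) and hypercontractivity. By the Cauchy–Schwarz inequality,
$$E\|\hat f_{\hat d}-\hat f_{\bar d}\|^2=2\sum_{k>D}E\hat\gamma_k^2\mathbf 1\{\hat d\ge k\}\le4\sum_{k>D}\gamma_k^2+\frac Kn\sum_{k>D}(k-1)^{-2}\le Kt_D.\tag{20}$$

$3^0$. *Small selected orders.* If $\bar d<D$, then $Q_{\bar d,D}\le t_D$. So (19) gives
$$S_{\bar d,D}\le Kt_D+2\max_{d\le D}V_{d,D}.$$
Bounding the maximum through fourth moments shows that its expectation is at most $KD^{1/4}\sqrt D/n\le Kt_D$. Using $\gamma_k^2\le2\bar\gamma_k^2+2(k/n')^2\gamma_k^2$ and Lemma 1(i), we get
$$E\|\Pi_{\bar d}F_nf-f\|^2\le4ES_{\bar d,D}+K\rho^{-2D}+K(na)^{-2}\le Kt_D.\tag{21}$$

$4^0$. *The stochastic term.* We have $\|\Lambda\Pi_d\xi\|^2=\langle B\xi,\xi\rangle$, where
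$$Bh=\Pi_d\Lambda^*\Lambda\Pi_dh=\Pi_d\,\mathrm{Re}\big\{f^{-1}\Pi_+\big(|\Phi|^2\,\Pi_+(f^{-1}\Pi_dh)\big)\big\}.$$
By Riesz's theorem, Lemma 4(iii) applies to this $B$. Combine it with Lemma 5 and (9), and bound the maximum as in step $3^0$:
$$E\max_{d\le D}\|\Lambda\Pi_d\xi\|^2\le\frac{AD}n+K\Big(\frac rn+\frac{D^2}{n^2}+\frac{D^{3/4}}n\Big)\le\frac{AN}n+Kt_D.\tag{22}$$

$5^0$. *Conclusion.* By (20) and (21), $\hat f_{\hat d}=f+\Pi_{\bar d}\xi+\beta$ with a random $\beta$ satisfying $E\|\beta\|^2\le Kt_D$. Parts (i) and (iii) of Lemma 3, together with Riesz's theorem, give
$$\|\mathcal W(\hat f_{\hat d})-\Phi\|\le b^2\|\beta\|+\max_{d\le D}\|\Lambda\Pi_d\xi\|+Kb^2\|\Pi_D\xi\|_4^2 .$$
By (22) and Lemma 4(ii), the risk is at most $\sqrt{AN/n}+Kb^2\sqrt{t_D}$.

It remains to bound $t_D$. Since $\rho\le\sqrt n$, we have $N\ge1/2$, $D\le3N$ and $r\le5N$. For large $K_0$, also $\ln(en/D)\ge\frac12\ln(1+na)=aN$. Therefore
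$$\min\{D,\ln(en/D)\}\ge N\min(1,a)\ge N/r .$$
Thus $t_D\le3(N/n)(r/N)^{1/4}$, and (8) follows. ■

## C Proofs of auxiliary results

### C.1 Proof of Lemma 4

(i) With $X=(X_1,\dots,X_n)^\top$ we have $\langle h,I\rangle=n^{-1}X^\top T(h)X$. By (12), its variance is
$$\frac2{n^2}\mathrm{tr}\{T(h)T(f)\}^2\le\frac2{n^2}\mathrm{tr}\,T(h)^2T(f)^2\le\frac2{n^2}\mathrm{tr}\,T(h^2)T(f^2)=\frac2n\int h^2F_n(f^2).$$
Now apply Lemma 1(ii).

(ii) The value of $\Pi_d\xi$ at any given point is $\langle h,\xi\rangle$ for some $h\in\mathcal E$ with $\|h\|^2\le2d+1$. Apply (i) and hypercontractivity, and integrate over the circle.

(iii) For fixed $h$, the gradient of $\langle h,I\rangle$ with respect to $X$ is $2n^{-1}T(h)X$. The entries of $T(h)X$ are Fourier coefficients of $h\sum X_tz^t$. By Bessel's inequality, the squared norm of the gradient is at most $4n^{-1}\int h^2I$.

Let $I'$ and $I''$ be the two periodograms. By the product rule,
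$$|\nabla Y|^2\le\frac8n\big\{\|B\xi''\|_4^2\,\|I'\|+\|B\xi'\|_4^2\,\|I''\|\big\}.$$
Gaussianity gives $EI(z)^2\le3M^2$. Hence (ii) and the Cauchy–Schwarz inequality yield $E|\nabla Y|^2\le Kd/n^2$. The claim follows from the Poincaré inequality and hypercontractivity in degree four. ■

### C.2 Proof of Lemma 5

The functions $e_0=1$ and $e_k=\sqrt2\cos k\lambda$, $k\ge1$, form an orthonormal basis of $\mathcal E$. Apply Lemma 4(i) to each Fourier coefficient $\langle\xi,(\Lambda\Pi_d)^*z^j\rangle$ of $\Lambda\Pi_d\xi$. An operator and its adjoint have the same Hilbert–Schmidt norm, so
$$nE\|\Lambda\Pi_d\xi\|^2\le2(1+K\epsilon)\sum_{j\ge1}\|f\cdot(\Lambda\Pi_d)^*z^j\|^2=2(1+K\epsilon)\sum_{k\ge0}\|\Lambda\Pi_d(fe_k)\|^2 .$$
By Lemma 1(i),
$$\|\Pi_d(fe_k)-\mathbf 1\{k\le d\}fe_k\|\le K\rho^{-|k-d|}.$$
Moreover $\Lambda(fe_0)=0$, and $\Lambda(fe_k)=\Phi z^k/\sqrt2$ for $k\ge1$. Since $\sum_k\rho^{-|k-d|}\le2r$, we obtain
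$$\sum_{k\ge0}\|\Lambda\Pi_d(fe_k)\|^2\le\tfrac12\|\Phi\|^2d+Kr .$$
The lemma follows because $\epsilon\le1$ and $\epsilon d\le d^2/n+1/a$. ■

### C.3 Proof of Lemma 6

Let $\lambda_j=2\pi j/(8m)$ for $j=1,\dots,8m$. Let $\mathcal V$ be the list of nonzero vectors among $(\cos k\lambda_j)_{k\le m}$ and $(\sin k\lambda_j)_{k\le m}$. Then $\sum_{v\in\mathcal V}|v|^2=8m^2$. Put $\chi(t)=\cos^4(3\pi t/2)\mathbf 1\{|t|\le1/3\}$, and let $\nu(x)$ be proportional to $\prod_{v\in\mathcal V}\chi(v^\top x)$.

On the support of $\nu$, the polynomial $p=\sum x_kz^k$ has modulus at most $\sqrt2/3$ at each $e^{i\lambda_j}$. Bernstein's inequality $\|p'\|_\infty\le m\|p\|_\infty$ gives
$$\|p\|_\infty\le\frac{\sqrt2}3+\frac\pi8\|p\|_\infty ,$$
and so $\|p\|_\infty\le1$.

The density $\nu$ is $C^2$ with compact support, so its Laplacian integrates to zero. If $V$ has density $\nu$, it follows that
$$\int_{\mathbf R^m}\frac{|\nabla\nu|^2}{\nu}=-\sum_{v\in\mathcal V}|v|^2E(\ln\chi)''(v^\top V)=9\pi^2\sum_{v\in\mathcal V}|v|^2E\sec^2(3\pi v^\top V/2).$$

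The density of $v^\top V$ is proportional to $\chi(t)w(t)$, where $w(t)$ is the integral of the remaining factors over the hyperplane $v^\top x=t$. The product of these factors is even and log-concave. It has compact support because the remaining vectors span $\mathbf R^m$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $w$ is even and nonincreasing in $|t|$.

Since $\sec^2(3\pi t/2)$ increases in $|t|$ for $|t|<1/3$, Chebyshev's association inequality gives
$$E\sec^2(3\pi v^\top V/2)\le\frac{\int_{-1/3}^{1/3}\cos^2(3\pi t/2)\,dt}{\int_{-1/3}^{1/3}\cos^4(3\pi t/2)\,dt}=\frac43 .$$
The Fisher information is therefore at most $96\pi^2m^2$. ■
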